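# A Short Proof of the Mean Squared Error Formula for the Nyström Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström covariance estimator is a low-rank substitute for the sample covariance whose principal components are cheap to compute. Arcolano and Wolfe found its exact mean squared error for normal data by evaluating fourth moments of noncentral normal matrices block by block. We give a short, self-contained proof of their formula. The errors of the Nyström estimator and of the sample covariance each split into three orthogonal terms. The only complicated term is the same for both, so it cancels without being evaluated. The proof uses no Wishart distribution theory, and we illustrate this by applying it to a class of non-normal data.

## I. Introduction

Principal components of large covariance matrices are expensive to compute and, from few samples, difficult to estimate. Arcolano and Wolfe [1] addressed both problems by applying the Nyström method [2] to the sample covariance. Their main theorem [1, Theorem 2] gives the exact mean squared error of the resulting estimator for normal data, and so determines when it improves on the sample covariance. (They credit the formula to earlier work, their reference [14], which we have not seen.)

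The formula is much simpler than its derivation. The proof in [1] expands the squared error in blocks, evaluates three quartic expectations using a ten-term moment identity [3, Theorem 2.3.8], and collects terms. We know of no different proof in print. One can, however, be assembled from the partition theorem for Wishart matrices [4], [5], which moves the work into the proof of that theorem.

We show that neither tool is needed. We regress the data on the selected coordinates, as is also done in [1], [4], [5], and then treat the two estimators together. A change of sign shows that each error is an orthogonal sum, and the formula follows by subtracting two instances of the Pythagorean theorem. The ingredients are classical, including the separation of a noncentral quadratic form into even and odd parts. Our contribution is the comparison that makes the long calculation unnecessary.

We first fix notation and carry out the one moment calculation required. We then review the Nyström method, prove the bias and error formulas, and compare the proof with the alternatives. We close with an application to non-normal data.

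## II. The Covariance Estimation Problem

Let $X$ be a $p\times n$ matrix whose columns are independent and identically distributed (i.i.d.) with law $\mathcal N_p(0,\Sigma)$. As in the error analysis of [1], we take $\Sigma\succ0$. The *bias* of an estimator $\widehat\Sigma$ is $\Sigma-\mathbb E\widehat\Sigma$, and its *mean squared error* (MSE) is

$$
\operatorname{MSE}(\widehat\Sigma\mid\Sigma)=\mathbb E\|\widehat\Sigma-\Sigma\|_F^2 .
$$

For a square matrix $A$, we abbreviate

$$
v(A)=\operatorname{tr}(A^2)+\operatorname{tr}^2(A).
$$

We use two standard facts about zero-mean, jointly normal variables. Uncorrelated families are independent, and the four-variable formula of Isserlis [6] holds:

$$
\operatorname{Cov}(ab,cd)=\mathbb E(ac)\,\mathbb E(bd)+\mathbb E(ad)\,\mathbb E(bc). \tag{1}
$$

### A. The Sample Covariance

The usual calculation of the MSE of the sample covariance $S=\frac1nXX^T$ works equally well with a projection between the two factors. The result is classical (see [3, Section 2.3]), and we include its proof.

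**Lemma 1** (Moments of a projected sample). *Let $G$ be a $p\times n$ matrix with i.i.d. $\mathcal N_p(0,\Delta)$ columns, where $\Delta\succeq0$, and let $H$ be a fixed $n\times n$ orthogonal projection of rank $h$. Then*

$$
\mathbb E(GHG^T)=h\Delta,\qquad \mathbb E\|GHG^T-h\Delta\|_F^2=h\,v(\Delta).
$$

*Proof.* The $(i,j)$ entry of $GHG^T$ is $\sum_{s,t}H_{st}G_{is}G_{jt}$. We have $\mathbb E(G_{is}G_{jt})=\delta_{st}\Delta_{ij}$, so (1) gives

$$
\operatorname{Cov}(G_{is}G_{jt},\,G_{is'}G_{jt'})
=\delta_{ss'}\delta_{tt'}\Delta_{ii}\Delta_{jj}+\delta_{st'}\delta_{ts'}\Delta_{ij}^2. \tag{2}
$$

Since $H$ is symmetric and $\sum_{s,t}H_{st}^2=\operatorname{tr}H=h$, the entry has mean $h\Delta_{ij}$ and variance $h(\Delta_{ii}\Delta_{jj}+\Delta_{ij}^2)$. Sum the variances over $i$ and $j$. $\square$

Taking $G=X$ and $H=\mathbf I_n$ shows that $S$ is unbiased, with $\operatorname{MSE}(S\mid\Sigma)=v(\Sigma)/n$.

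## III. The Nyström Method

Fix a set $I\subseteq\{1,\dots,p\}$ of $k\le n$ indices, with complement $J$, and order the coordinates so that $I$ comes first. We write $\Sigma_{IJ}$ for the submatrix with rows $I$ and columns $J$, set $\Sigma_I=\Sigma_{II}$, and write $\Sigma_{:I}$ for the columns indexed by $I$. The *Schur complement* of $\Sigma_I$ is

$$
\overline\Sigma_I=\Sigma_J-\Sigma_{IJ}^T\Sigma_I^{-1}\Sigma_{IJ}.
$$

Let $Y$ consist of the rows of $X$ indexed by $I$, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto their span. Since $Y$ has a density, $P$ has rank $k$ almost surely. The Nyström method replaces $XX^T$ by $XPX^T$.

To see what this replacement changes, regress $X$ on $Y$:

$$
X=M+G,\qquad M=\Sigma_{:I}\Sigma_I^{-1}Y. \tag{3}
$$

Corresponding columns of $G$ and $Y$ have cross-covariance $\Sigma_{:I}-\Sigma_{:I}\Sigma_I^{-1}\Sigma_I=0$. Hence $G$ is independent of $Y$, and its columns are i.i.d. $\mathcal N_p(0,\Delta)$ with

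$$
\Delta=\Sigma-\Sigma_{:I}\Sigma_I^{-1}\Sigma_{:I}^T
=\begin{bmatrix}0&0\\0&\overline\Sigma_I\end{bmatrix}. \tag{4}
$$

In particular, Lemma 1 applies to $G$ and $P$ conditionally on $Y$.

The rows of $M$ lie in the row space of $Y$, so $MP=M$. Thus, for both $H=P$ and $H=\mathbf I_n$,

$$
XHX^T=\bigl(MM^T+MG^T+GM^T\bigr)+GHG^T. \tag{5}
$$

Only the last term depends on the choice of $H$.

## IV. The Nyström Covariance Estimator

We now recall the estimator and derive its bias and MSE from (5).

**Definition 1** (Nyström covariance estimator [1]). *With $X$, $I$ and $P$ as above, $\widehat\Sigma(I)=\frac1nXPX^T$.*

### A. Error Statistics

**Theorem 1** (Bias [1, Theorem 1 and Corollary 1]). *Let $X$ have $n$ i.i.d. $\mathcal N_p(0,\Sigma)$ columns, where $\Sigma\succ0$, and let $|I|=k\le n$. Then*

$$
\Sigma-\mathbb E\,\widehat\Sigma(I)=\frac{n-k}{n}\begin{bmatrix}0&0\\0&\overline\Sigma_I\end{bmatrix}.
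$$

*Proof.* By (5), $S-\widehat\Sigma(I)=\frac1nG(\mathbf I_n-P)G^T$. By Lemma 1, this has mean $\frac{n-k}{n}\Delta$. $\square$

**Theorem 2** (MSE [1, Theorem 2]). *Under the same hypotheses,*

$$
\operatorname{MSE}\bigl(\widehat\Sigma(I)\mid\Sigma\bigr)
=\operatorname{MSE}(S\mid\Sigma)
+\frac{n-k}{n^2}\Bigl[(n-k-1)\operatorname{tr}\bigl(\overline\Sigma_I^2\bigr)-\operatorname{tr}^2\bigl(\overline\Sigma_I\bigr)\Bigr]. \tag{6}
$$

*Proof.* Let $(H,h)$ be either $(P,k)$ or $(\mathbf I_n,n)$. By (5),

$$
XHX^T-n\Sigma=C+D_H-(n-h)\Delta,
$$

where

$$
C=\bigl[MM^T-n(\Sigma-\Delta)\bigr]+\bigl[MG^T+GM^T\bigr],
\qquad D_H=GHG^T-h\Delta .
$$

The three terms are orthogonal for the inner product $\mathbb E\operatorname{tr}(A^TB)$:

- By Lemma 1, $\mathbb E(D_H\mid Y)=0$. So $D_H$ is orthogonal to $\Delta$ and to the first bracket of $C$, which is a function of $Y$.
- The map $(Y,G)\mapsto(Y,-G)$ preserves the joint law, fixes $D_H$, and negates the second bracket. So $D_H$ is orthogonal to that bracket too.
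- The matrix $C=(XX^T-n\Sigma)-(GG^T-n\Delta)$ has mean zero, so it is orthogonal to $\Delta$.

The Pythagorean theorem and Lemma 1 now give

$$
\mathbb E\|XHX^T-n\Sigma\|_F^2=\mathbb E\|C\|_F^2+h\,v(\Delta)+(n-h)^2\operatorname{tr}(\Delta^2). \tag{7}
$$

Since $C$ does not depend on $H$, subtracting the two cases leaves

$$
n^2\Bigl[\operatorname{MSE}\bigl(\widehat\Sigma(I)\mid\Sigma\bigr)-\operatorname{MSE}(S\mid\Sigma)\Bigr]
=(n-k)^2\operatorname{tr}(\Delta^2)-(n-k)\,v(\Delta). \tag{8}
$$

By (4), this is (6). $\square$

For $k<n$, factoring $(n-k)^2$ out of (8) gives the second form of the theorem stated in [1]:

$$
\operatorname{MSE}\bigl(\widehat\Sigma(I)\mid\Sigma\bigr)
=\operatorname{MSE}(S\mid\Sigma)+\frac{(n-k)^2}{n^2}\Bigl[\|\overline\Sigma_I\|_F^2-\frac{v(\overline\Sigma_I)}{n-k}\Bigr].
$$

The last fraction is denoted $\operatorname{MSE}(\overline S_I\mid\Sigma)$ in [1]. Here the sample Schur complement $\overline S_I$ is the $J\times J$ block of $\frac1nG(\mathbf I_n-P)G^T$. By Lemma 1, the fraction is the MSE of the unbiased estimator $\frac n{n-k}\overline S_I$ of $\overline\Sigma_I$.

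### B. Discussion of Error Results

*Comparison with the original proof.* The calculation in [1] produces traces involving $\Sigma_I$, $\Sigma_{IJ}$ and $\Sigma_J-\overline\Sigma_I$, which must then be recombined into $\operatorname{MSE}(S\mid\Sigma)$. In (7), all dependence on these matrices lies in $\mathbb E\|C\|_F^2$, which is never computed. The only fourth-moment calculation left is Lemma 1, essentially the one already needed to evaluate $\operatorname{MSE}(S\mid\Sigma)$. Equation (8) also explains the answer: each of the $n-k$ discarded dimensions removes variance $v(\overline\Sigma_I)/n^2$ and adds $\Delta/n$ to the bias.

*Comparison with Wishart theory.* The partition theorem [4, Theorem 3.4.6], [5, Chapter 8] states that, for $k<n$, the matrix $n\overline S_I$ is Wishart with $n-k$ degrees of freedom and scale $\overline\Sigma_I$, and is independent of $(S_I,S_{IJ})$. It follows that $\widehat\Sigma(I)$ and $S-\widehat\Sigma(I)$ are independent, and adding their variances leads to (6).

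Written out in full, that argument needs the regression (3) and the variance calculation of Lemma 1, just as ours does. It must also identify the conditional law of a projected Gram matrix, prove conditional independence by a rotation or a Cochran-type theorem, and then remove the conditioning. Our proof replaces these steps by the sign change $G\mapsto-G$. The next section gives a model in which our proof still yields (6) although both conclusions of the partition theorem fail.

*The hypotheses.* The condition $k\le n$ is tacit in [1], where $\operatorname{tr}P=k$ is used. It cannot be dropped: if $n<k<p$, then $\widehat\Sigma(I)=S$ almost surely, while the last term of (6) is positive. Also, the $\Sigma_J^{-1}$ printed in the statements of [1, Theorem 1 and Corollary 1] should read $\Sigma_I^{-1}$, as it does in the proof there.

Our proofs extend to every $k$ and every $\Sigma\succeq0$, with $\Sigma_I^{-1}$ replaced by the pseudoinverse $\Sigma_I^+$ and $k$ by the almost sure rank of $P$, namely $\min(n,\operatorname{rank}\Sigma_I)$. The regression step needs only $\Sigma_{:I}\Sigma_I^+\Sigma_I=\Sigma_{:I}$. This holds because $\Sigma_Iu=0$ forces $u^TY=0$ almost surely, and hence $\Sigma_{:I}u=0$.

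## V. Example Application: Non-Normal Data

Apart from Lemma 1 and the rank of $P$, the proof of Theorem 2 used only the independence and symmetry of the regression residual. It therefore gives an exact formula in a larger model.

**Corollary 1** (MSE for symmetric residuals). *Let the columns of $X$ be i.i.d. with mean zero, covariance $\Sigma\succ0$ and finite fourth moments, and let $Y$ have rank $k$ almost surely. Suppose that $G$ in (3) is independent of $Y$ and has the same law as $-G$. For a column $g$ of $G$, put*

$$
\kappa=\mathbb E\|g\|^4-\operatorname{tr}^2(\Delta)-2\operatorname{tr}(\Delta^2).
$$

*Then (6), with both MSEs taken under this model, holds after adding to its right-hand side the term*

$$
-\frac{\kappa}{n^2}\Bigl(n-\mathbb E\sum_{t=1}^nP_{tt}^2\Bigr).
$$

*Proof.* The columns of $G$ are independent with mean zero, so (2) remains valid unless $s=t=s'=t'$. In that case its left side exceeds its right side by $\mathbb E(g_i^2g_j^2)-\Delta_{ii}\Delta_{jj}-2\Delta_{ij}^2$, which sums over $i,j$ to $\kappa$. The orthogonality argument is unchanged, so the right side of (7) gains the term $\kappa\,\mathbb E\sum_tH_{tt}^2$. Subtract the two cases as before. $\square$

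Since $\sum_tP_{tt}^2\le\operatorname{tr}P=k$, an excess kurtosis $\kappa>0$ shifts the comparison in favor of the Nyström estimator by at least $\kappa(n-k)/n^2$.

For a concrete case, take $p=n=2$ and $I=\{1\}$, with columns $(y_t,z_t)^T$. Let $y_t$ be a uniform random sign. Independently, let $z_t$ equal $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each. Then $\Sigma=\mathbf I_2$ and $\kappa=0$, so (6) holds unchanged. Here

$$
\widehat\Sigma(I)_{22}=\tfrac14(y_1z_1+y_2z_2)^2,\qquad
\overline S_I=\tfrac14(y_1z_1-y_2z_2)^2 .
$$

Each of these equals $3/4$ precisely when exactly one $z_t$ vanishes, an event of probability $4/9$. Thus $n\overline S_I$ is neither Wishart nor independent of $\widehat\Sigma(I)$.

## VI. Summary

We proved the bias and MSE formulas of Arcolano and Wolfe using one regression, one elementary variance calculation, and the Pythagorean theorem. The sample covariance and the Nyström estimator differ only in the Gram matrix of the regression residuals, and the part they share cancels when their errors are compared. The same argument covers singular covariances and independent symmetric residuals that are not normal.
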